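# SHARP CONVERGENCE OF DYNAMIC BANZHAF: OPTIMAL SAMPLE SIZES UNDER FEATURE-WISE PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic Banzhaf explains a prediction by masking each of $d$ features with its own probability and fitting a centered linear regression. Its existing convergence theorem asks for order $\epsilon^{-2}M^2\sigma^2d^3\gamma^4\log(4/\delta)$ model evaluations, where $M$ bounds the model output, $\sigma^2$ is the largest mask variance, and $\gamma^2$ is the sum of the inverse mask variances. We prove that order $\epsilon^{-2}M^2\gamma^2\log(4/\delta)$ evaluations suffice for the same estimator, a saving of order at least $d^4$. The dependence on $\gamma^2$ is optimal whenever the mask distribution is not concentrated on a few coalitions. Under that condition we also determine, up to absolute constants, the number of evaluations needed by the best possible algorithm. It is attained by clipping the masking probabilities at an explicit level. Finally, we give a guarantee that remains valid when the probabilities are calibrated locally on the sampled data.

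## 1 INTRODUCTION

Machine learning models often have to be explained by users who can only observe their inputs and outputs. Game-theoretic attribution does this by evaluating a model on subsets of its features and averaging the effect of adding each feature (Lundberg & Lee, 2017). There are exponentially many subsets, so the averages are estimated from samples, and the number of model evaluations determines the cost of a reliable explanation.

Dynamic Banzhaf (Anonymous, n.d.) includes feature $i$ with probability $w_i$ and tunes these probabilities to a user's objective. Theorem 2 of that work states that a centered regression has Euclidean error at most $\epsilon$, with probability $1-\delta$, once the sample size is of order

$$\epsilon^{-2}M^2\sigma^2d^3\gamma^4\log(4/\delta),\qquad \sigma^2=\max_i w_i(1-w_i),\quad \gamma^2=\sum_i\frac1{w_i(1-w_i)}.\tag{1}$$

This bound grows as $d^5$ even for uniform masks. Unequal probabilities are the main obstacle to a sharp result. The coefficient of a rarely included feature depends on a handful of samples, and one must show that it does not absorb the errors of all the other coefficients. We do this by replacing the population with the observed samples one at a time, at a rate chosen to cancel the leading drift of the error.

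The paper makes three contributions:

- We replace $\sigma^2d^3\gamma^4$ in (1) by $\gamma^2$ without changing the estimator, and refine the dependence on $\delta$ (Theorem 1).
- We give an estimator whose cost stays bounded as the probabilities approach 0 or 1 (Theorem 2). We prove lower bounds that match its cost and the leading term of Theorem 1 (Theorem 3).
- We show that a single sample gives accurate attributions throughout a neighborhood of the initial probabilities (Theorem 4).

## 2 RELATED WORK

### 2.1 AVERAGING-BASED ESTIMATION

Wang & Jia (2023) estimate the ordinary Banzhaf value from $O(M^2\epsilon^{-2}d\log(d/\delta))$ evaluations. Li & Yu (2024) obtain this rate for other semivalues, including the case of one fixed probability shared by all features. Li et al. (2026) reduce the logarithm to $\log(1/\delta)$ by vector concentration, sampling each coalition in proportion to the norm of its coefficient vector. In these bounds the confidence term multiplies the dimension. Theorem 2 separates the two and gives the optimal dependence on an arbitrary vector of probabilities. Its averaging step is the mean estimator of Lugosi & Mendelson (2019).

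### 2.2 REGRESSION-BASED ESTIMATION

The least-squares description of Banzhaf values with unequal probabilities is due to Marichal & Mathonet (2011). For uniform masks, the residual-based guarantee of Kernel Banzhaf (Liu et al., 2024) gives $O(d\log(d/\delta)+dM^2/(\delta\epsilon^2))$ evaluations on bounded games. Liu et al. (2026) derive first-order expansions of the mean squared error of regression estimators, with remainder bounds.

General results on random-design regression (Hsu et al., 2014; Oliveira, 2016) control prediction error. Converting this to attribution error replaces $\gamma^2$ by $d$ times its largest summand, which can lose a factor of order $d$. Direct analysis of the coefficients must also handle the bias caused by a nonlinear response (Chang et al., 2023).

Our proof follows the trace of a resolvent through rank-one updates. This idea goes back to Marchenko & Pastur (1967) and also underlies the barrier method (Batson et al., 2012; Srivastava & Vershynin, 2013). We combine it with a supermartingale for a smoothed norm, in the manner of Pinelis (1994).

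## 3 METHOD

### 3.1 DEFINITION

Let $d\ge2$, and let $v:\{0,1\}^d\to[-M,M]$ be a game. For $w\in[0,1]^d$, put $p_w(z)=\prod_iw_i^{z_i}(1-w_i)^{1-z_i}$. The Dynamic Banzhaf value $\psi_i(w)$ is the expected change in $v$ when $z_i$ is switched from 0 to 1 and the other coordinates follow $p_w$. Equivalently, it is the gradient of the multilinear extension (Owen, 1972):

$$\psi=\psi(w)=\sum_z v(z)\nabla p_w(z),$$

where $\nabla$ acts on $w$. Throughout, $0<\epsilon\le M$, $0<\delta<1$, and

$$\sigma_i^2=w_i(1-w_i),\qquad \gamma^2=\sum_i\sigma_i^{-2},\qquad \kappa=\max_i\sigma_i^{-2},\qquad t=\log(4/\delta).$$

We write $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 CONVERGENCE OF CENTERED LINEAR REGRESSION

For $w\in(0,1)^d$, draw $n$ independent masks from $p_w$. Let $\beta_n^*$ be the slope vector of the least-squares regression, with intercept, of $v(z)$ on $z-w$.

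**Theorem 1 (Convergence of centered regression).** *Suppose that*

$$n\ge C\left[\frac{M^2}{\epsilon^2}(\gamma^2+\kappa t)+t\min\left\{\frac M\epsilon\gamma\sqrt\kappa,\ \kappa^2\right\}\right].\tag{2}$$

*Then, with probability at least $1-\delta$, the regression has a unique solution and $\|\beta_n^*-\psi\|\le\epsilon$. In particular, it suffices that*

$$n\ge C\epsilon^{-2}M^2\gamma^2\log(4/\delta).\tag{3}$$

Appendix A.1 contains the proof. Since $\sigma^2\gamma^2\ge d$, bound (3) improves (1) by a factor of order at least $d^4$. Each feature contributes its own inverse variance, and no $\log d$ factor appears.

The first term of (2) dominates if $\delta$ is fixed, if $\kappa$ is bounded, or if $\epsilon\le M/\sqrt{\min(d,\kappa)}$. The second term cannot be deleted in general.

**Proposition 1 (Effect of one unusual mask).** *Let $d$ be large, $w_i=1/d$ for all $i$, and $v(z)=M\mathbf 1\{z=0\}$. If $Cd^2\le n\le d^{5/2}/100$, then $\|\beta_n^*-\psi\|>M$ with probability at least $d^{-d}/2$.*

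The proof is in Appendix A.2. For $\epsilon=M$ and $\delta=d^{-d}/4$, the two terms of (2) have orders $d^2\log d$ and $d^{5/2}\log d$. The second is therefore attained here up to a logarithm.

### 3.3 APPROXIMATION WITH CLIPPED MASKING PROBABILITIES

The regression slows down when some $w_i$ approaches 0 or 1. A different sampling distribution avoids this while keeping the target $\psi(w)$.

Put $\mu_i=\min(w_i,1-w_i)$. Let $h$ be the smallest integer $h\ge2$ for which at most $h$ features have $\mu_i<1/h$. Let $\tilde w_i$ be the point of $[1/h,1-1/h]$ nearest to $w_i$, and set

$$\tilde\sigma_i^2=\tilde w_i(1-\tilde w_i),\qquad \Gamma=\sum_i\tilde\sigma_i^{-2}.$$

We have $4\le\tilde\sigma_i^{-2}\le\min(\sigma_i^{-2},2h)$. If $h\ge3$, minimality gives at least $h$ features with $\mu_i<1/(h-1)$, and each of them has $\tilde\sigma_i^{-2}\ge h$. Hence

$$h\le\min(d,\kappa),\qquad 4d\le\Gamma\le\min(\gamma^2,2hd).$$

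**Theorem 2 (Convergence under clipped sampling).** *For every $w\in[0,1]^d$, there is an estimator that uses*

$$O\!\left(M^2\epsilon^{-2}(\Gamma+ht)\right)$$

*independent masks from $p_{\tilde w}$ and is within $\epsilon$ of $\psi(w)$ with probability at least $1-\delta$.*

The estimator is a robust mean of the vectors $v(z)\nabla p_w(z)/p_{\tilde w}(z)$; see Appendix A.3. Its cost is $O(M^2\epsilon^{-2}d(d+t))$ for all $w$.

### 3.4 OPTIMALITY OF THE CONVERGENCE RATES

**Theorem 3 (Lower bounds for each probability vector).** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\epsilon\le c_0M$, $\delta\le c_0$, and*

$$\prod_i(1-2\sigma_i^2)\le\frac{c_0\epsilon^2}{M^2dt}.\tag{4}$$

*(a) If, for every game bounded by $M$, the regression has a unique solution within $\epsilon$ of $\psi$ with probability at least $1-\delta$, then $n\ge cM^2\epsilon^{-2}(\gamma^2+\kappa t)$.*

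*(b) If any randomized adaptive algorithm attains this accuracy and confidence for every such game with at most $n$ evaluations, then $n\ge cM^2\epsilon^{-2}(\Gamma+ht)$.*

We prove this in Appendix A.4. The product in (4) is the probability that two independent masks coincide, and the condition holds once $\sum_i\sigma_i^2\ge C\log(Mdt/\epsilon)$. Some restriction of this kind is necessary. Indeed, $2^d$ evaluations always determine $\psi$ exactly, and $d+1$ suffice at $w=0$.

### 3.5 CONVERGENCE UNDER CALIBRATED PROBABILITIES

The preceding results, like (1), fix $w$ before sampling. To allow calibration on the sample itself, define

$$|a|_*^2=\sum_ia_i^2/\tilde\sigma_i^2,\qquad \mathcal W=\{y\in[0,1]^d:|y-w|_*\le1\}.$$

**Theorem 4 (Uniform convergence).** *From $O(M^2\epsilon^{-2}h(d+t))$ independent masks drawn from $p_{\tilde w}$, one can construct a function $\hat\psi$ such that, with probability at least $1-\delta$,*

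$$\sup_{y\in\mathcal W}\|\hat\psi(y)-\psi(y)\|\le\epsilon.$$

Appendix A.5 gives the construction, which is not computationally efficient. The guarantee covers any objective and any number of optimization steps within $\mathcal W$. If the initial probabilities are all equal, or are bounded away from 0 and 1, then $hd=O(\Gamma)$. In these cases calibration costs only a constant factor more evaluations than Theorem 2.

## 4 EXAMPLES

Table 1 compares the bounds. Condition (4) holds in every row for large $d$, so the last two columns are tight for the regression and for arbitrary algorithms, respectively.

Table 1: Order of the sample size for small fixed $\epsilon/M$ and $\delta$. The column $\kappa d$ is the rate obtained by converting a squared prediction error of order $M^2d/n$.

| Probabilities | Bound (1) | $\kappa d$ | Theorem 1 | Theorem 2 |
|---|---|---|---|---|
| All $1/2$ | $d^5$ | $d$ | $d$ | $d$ |
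| One at $1/d$, the rest $1/2$ | $d^5$ | $d^2$ | $d$ | $d$ |
| All $d^{-1/2}$ | $d^{11/2}$ | $d^{3/2}$ | $d^{3/2}$ | $d^{3/2}$ |
| $\lfloor\sqrt d\rfloor$ at $d^{-2}$, the rest $1/2$ | $d^8$ | $d^3$ | $d^{5/2}$ | $d$ |

The second row shows that one feature with probability $1/d$ does not change the order of the regression's cost. The last row shows that clipping can give a polynomial gain when several probabilities are extreme.

## 5 CONCLUSION

Under condition (4) and at fixed confidence, the sample complexity of the Dynamic Banzhaf regression is of order $M^2\gamma^2/\epsilon^2$. The complexity of the best algorithm, including its dependence on confidence, is of order $M^2(\Gamma+h\log(1/\delta))/\epsilon^2$. We have not optimized the absolute constants.

Two questions remain open. One is the exact rate of the regression when the second term of (2) dominates. The other is whether the uniform guarantee of Theorem 4 can be achieved efficiently.

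## A PROOFS

By scaling, we take $M=1$ throughout.

### A.1 PROOF FOR THEOREM 1

Define $x\in\mathbb R^{d+1}$ by $x_0=1$ and $x_i=(z_i-w_i)/\sigma_i$. Let $D=\operatorname{diag}(1,\sigma_1^{-1},\dots,\sigma_d^{-1})$. Since $x_i^2\le(1-\mu_i)/\mu_i\le\sigma_i^{-2}-2$ for $i\ge1$,

$$E[xx^T]=I,\qquad \|x\|\le\gamma,\qquad D\succeq I,\qquad \|D\|^2=\kappa,\qquad \|D\|_F^2\le2\gamma^2.$$

Put $b=E[xv]$ and $r=v-\langle b,x\rangle$. Then $E[xr]=0$, and $\|b\|\le1$ by Bessel's inequality. Also $Db=(Ev,\psi)$, so $\|Db\|_\infty\le2$.

**Lemma 1 (Gram matrix).** *Let $X$ have $n$ independent rows distributed as $x$. If $n\ge K(\gamma^2+\kappa t)$ for a sufficiently large absolute constant $K$, then $\|X^TX-nI\|\le n/2$ with probability at least $1-e^{-t}$.*

*Proof.* The columns $X_0,\dots,X_d$ are independent. Order the features so that $\sigma_1\le\dots\le\sigma_d$. Then $\sigma_i^{-2}\le\min(\kappa,\gamma^2/i)$, so $n\sigma_i^2\ge K(i+t)$. Bernstein's inequality gives

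$$P\big(|\|X_i\|^2-n|>n/4\big)\le2e^{-cn\sigma_i^2}.$$

These probabilities sum to at most $e^{-t}/2$.

Let $I_j$ indicate that the matrix $(X_0,\dots,X_{j-1})$ has squared norm at most $2n$. Define a strictly upper triangular matrix by $T_{ij}=I_j\langle X_i,X_j\rangle$ for $i<j$. For fixed unit vectors $a,u$,

$$a^TTu=\sum_{j\ge1}u_jI_j\Big\langle\sum_{i<j}a_iX_i,\ X_j\Big\rangle.$$

The entries of $X_j$ are independent and centered, with range of length $1/\sigma_j$. Applying Hoeffding's lemma conditionally, one column at a time, gives

$$E\exp(s\,a^TTu)\le\exp\Big(\frac{s^2n}4\sum_{j\ge1}u_j^2\sigma_j^{-2}\Big)\qquad(s\in\mathbb R).\tag{5}$$

Let $m=\lceil t\rceil$. Partition $\{1,\dots,d\}$ by the intervals $J_0=[1,2m]$ and $J_l=(2^lm,2^{l+1}m]$, $l\ge1$. Let $T^{(l)}$ be the corresponding block of columns, and let $\kappa_l$ be the largest $\sigma_j^{-2}$ in that block. The block has at most $2^{l+1}m$ nonzero rows and columns. A union bound over $1/4$-nets of the two unit spheres, using (5), shows that

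$$\|T^{(l)}\|^2\le Cn\kappa_l2^lm$$

except with probability $\exp(-2^{l+2}m)$. These probabilities also sum to at most $e^{-t}/2$.

For a nonempty block with $l\ge1$, the ordering gives $\kappa_l2^{l-1}m\le\sum_{j\in J_{l-1}}\sigma_j^{-2}$. Outside the exceptional events, therefore,

$$\|T\|^2\le\sum_l\|T^{(l)}\|^2\le Cn(\kappa t+\gamma^2)\le n^2/64.$$

We have $I_1=1$. If $I_1=\dots=I_j=1$, the Gram matrix of $X_0,\dots,X_j$ is within $n/4+2\|T\|\le n/2$ of $nI$, so $I_{j+1}=1$. Induction completes the proof. ∎

**Lemma 2 (Weighted moments).** *For all $a$ and all $u$ with $\|u\|\le1$,*

$$E\big[\langle a,x\rangle^2e^{\langle u,x\rangle^2/(2\kappa)}\big]\le C\|a\|^2.\tag{6}$$

*If also $\|Du\|_\infty\le1$, then*

$$E\big[\langle a,x\rangle^2e^{|\langle u,x\rangle|}\big]\le C\|a\|^2.\tag{7}$$

*Proof.* The function $\Lambda_i(\theta)=\log Ee^{\theta(z_i-w_i)}$ satisfies $\Lambda_i(0)=\Lambda_i'(0)=0$ and $\Lambda_i''(\theta)\le\min(1/4,\sigma_i^2e^{|\theta|})$.

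Take any $u$ and put $s=\|Du\|_\infty$. Under the law tilted by $e^{\langle u,x\rangle}$, the coordinates remain independent. For $i\ge1$, the variance of $x_i$ is at most $e^s$, and its mean is at most $|u_i|e^s$ in absolute value. Bounding the normalizing factor through $\Lambda_i''$ as well, we get

$$E\big[\langle a,x\rangle^2e^{\langle u,x\rangle}\big]\le\|a\|^2(2+\|u\|^2)\exp\Big(3s+\min\Big\{\frac{e^s\|u\|^2}2,\frac{\|Du\|^2}8\Big\}\Big).$$

Applying this to $\pm u$ proves (7). For (6), apply it to $Gu/\sqrt\kappa$ with $G$ standard normal, and average over $G$. The resulting constant is at most $E[(2+G^2)e^{3|G|+G^2/8}]<\infty$. ∎

We now prove the theorem. Write $K$ for the constant in (2). The constants $C$ below do not depend on $K$, which is chosen last. We have $n\ge K\epsilon^{-2}(\gamma^2+\kappa t)$, and at least one of

$$\text{(A)}\quad n\ge Kt\gamma\sqrt\kappa/\epsilon,\qquad\qquad\text{(B)}\quad n\ge K\kappa^2t.$$

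**Step 1: Interpolation.** Let $(x^k,r^k)$, $1\le k\le n$, be the sampled copies of $(x,r)$. Set $\eta=1-(d+1)/n\ge1/2$ and

$$A_k=\sum_{l\le k}x^l(x^l)^T+(n-k)\eta I,\qquad \Delta_k=A_k^{-1}\sum_{l\le k}x^lr^l.$$

Then $\Delta_0=0$, and the last $d$ coordinates of $D\Delta_n$ form $\beta_n^*-\psi$. Put $\ell_*=\operatorname{tr}A_0^{-1}$ and $g_k=\operatorname{tr}A_k^{-1}-\ell_*$. The choice of $\eta$ ensures that $\eta=1/(1+\ell_*)$.

Call $k$ *good* if

$$A_k\succeq(n/8)I,\qquad |g_k|\le\sqrt{t/n},\qquad \|D\Delta_k\|\le\epsilon.$$

Index 0 is good. Let $\tau$ be the first index that is not good, or $n$ if there is none. It suffices to show that $\tau$ is good with probability at least $1-\delta$.

Fix $1\le k\le\tau$ and condition on the first $k-1$ samples. All one-step expectations below are conditional. Write $x=x^k$ and $\Delta=\Delta_{k-1}$, and define

$$B=A_{k-1}-\eta I,\qquad \ell=x^TB^{-1}x,\qquad \zeta=\frac1{1+\ell}-\eta.$$

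Then $B\succeq(n/16)I$ and $A_k=B+xx^T$. For a symmetric matrix $H$,

$$x^THx-\operatorname{tr}H=\sum_{i\ge1}H_{ii}(x_i^2-1)+2\sum_{i<j}H_{ij}x_ix_j.$$

The terms within each sum are orthogonal and $Ex_i^4\le\sigma_i^{-2}$, so the $L_2$ norm is at most $C\gamma\|H\|$. Moreover, $B^{-1}-A_{k-1}^{-1}=\eta B^{-1}A_{k-1}^{-1}$ has norm at most $C/n^2$. Since $|\zeta|\le|\ell-\ell_*|$,

$$(E\zeta^2)^{1/2}\le C\gamma/n+Cd/n^2+|g_{k-1}|\le C\sqrt{t/n}.\tag{8}$$

**Step 2: The trace.** The Sherman–Morrison formula gives

$$g_k-g_{k-1}=\eta\operatorname{tr}(B^{-1}A_{k-1}^{-1})-\frac{x^TB^{-2}x}{1+\ell}.$$

This increment is at most $C\gamma^2/n^2$ in absolute value. Its mean is

$$\eta\operatorname{tr}\big(B^{-1}(A_{k-1}^{-1}-B^{-1})\big)-E[\zeta\,x^TB^{-2}x],$$

which by (8) is at most $C(\gamma^2/n^2)\sqrt{t/n}$ in absolute value. Apply the maximal Azuma inequality to the centered process stopped at $\tau$. With probability at least $1-2e^{-2t}$,

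$$|g_\tau|\le C(\gamma^2/n)\sqrt{t/n}\le\sqrt{t/n}.\tag{9}$$

**Step 3: The drift of the error.** Put

$$\Delta'=\Delta+\eta B^{-1}\Delta,\qquad b'=b+\Delta',\qquad \rho=v(z)-\langle b',x\rangle,$$

where $z$ is the $k$-th mask. Sherman–Morrison gives $\Delta_k=\Delta'+B^{-1}x\rho/(1+\ell)$. Thus

$$y:=D(\Delta_k-\Delta)=DB^{-1}\xi,\qquad \xi=\eta\Delta+\frac{x\rho}{1+\ell}.$$

We have $\|\Delta\|\le\|D\Delta\|\le1$ and $\|DB^{-1}\|\le16\sqrt\kappa/n\le1$. Hence $\|b'\|\le3$ and $\|Db'\|_\infty\le4$. Inequality (7), with $u=b'/4$, yields

$$E\big[\langle a,x\rangle^2e^{|\rho|/4}\big]\le C\|a\|^2\quad\text{for all }a.\tag{10}$$

Since $E[x\rho]=-\Delta'$,

$$E\xi=\eta(\Delta-\Delta')+E[\zeta\rho x].$$

The first term has norm at most $16/n$. Testing the second against unit vectors and using Cauchy–Schwarz, (8) and (10) bounds its norm by $C\sqrt{t/n}$. Therefore

$$\|Ey\|\le\frac Cn\sqrt{\frac{\kappa t}n}\le\frac{C\epsilon}{n\sqrt K}.\tag{11}$$

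**Step 4: The fluctuation of the error.** Let $\varphi(u)=\sqrt{\|u\|^2+\epsilon^2/16}$ and $\lambda=4t/\epsilon$. The function $\varphi$ is convex and 1-Lipschitz, with Hessian at most $(4/\epsilon)I$. Set

$$Y=\varphi(D\Delta+y)-\varphi(D\Delta),\qquad L=\langle\nabla\varphi(D\Delta),y\rangle,$$

$$Z=\lambda\min\{\|y\|,\ |L|+2\|y\|^2/\epsilon\}.$$

Then $0\le Y-L\le2\|y\|^2/\epsilon$, and both $\lambda Y$ and $\lambda|L|$ are at most $Z$. Consequently,

$$e^{\lambda Y}\le e^{\lambda L}+\lambda(Y-L)e^Z\le1+\lambda L+\Big(\frac{\lambda^2L^2}2+\frac{2\lambda\|y\|^2}\epsilon\Big)e^Z.\tag{12}$$

We claim that

$$E\big[\langle a,x\rangle^2(1+\rho^2)e^Z\big]\le C\|a\|^2\quad\text{for all }a.\tag{13}$$

Note that $\|y\|\le16\gamma\sqrt\kappa(1+|\rho|)/n$. In case (A), this gives $Z\le64(1+|\rho|)/K$, and (13) follows from (10).

In case (B), combining the lower bounds on $n$ gives

$$n\ge K\kappa^{3/2}t/\epsilon,\qquad n^2\ge K^2\gamma^2\kappa^2t/\epsilon^2.$$

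There is a vector $a'$, determined by the past, with $\|a'\|\le1$ and $|L|\le16\sqrt\kappa(1+|\langle a',x\rangle\rho|)/n$. The second expression in the definition of $Z$ then gives

$$Z\le\frac C{K\kappa}\big(1+\langle a',x\rangle^2+\langle b',x\rangle^2\big).$$

Apply Hölder's inequality with three equal exponents under the measure weighted by $\langle a,x\rangle^2$. The factor $1+\rho^2$ is controlled by (10). For large $K$, the two quadratic exponentials are controlled by (6). This proves (13).

Taking $a=(1,0,\dots,0)$ in (13) shows that $Ee^Z\le C$. Since $\langle a,\xi\rangle^2\le2\|a\|^2+2\langle a,x\rangle^2\rho^2$, we obtain $E[\langle a,\xi\rangle^2e^Z]\le C\|a\|^2$ for all $a$. Hence

$$E[L^2e^Z]\le C\|DB^{-1}\|^2\le\frac{C\kappa}{n^2},\qquad E[\|y\|^2e^Z]\le C\|DB^{-1}\|_F^2\le\frac{C\gamma^2}{n^2}.$$

Substituting these bounds and (11) into (12) gives, for large $K$,

$$Ee^{\lambda Y}\le1+\frac{C\lambda}n\Big(\frac\epsilon{\sqrt K}+\frac{\kappa t+\gamma^2}{\epsilon n}\Big)\le e^{\lambda\epsilon/(4n)}.$$

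Thus $\exp(\lambda\varphi(D\Delta_k)-\lambda\epsilon k/(4n))$, stopped at $\tau$, is a supermartingale with initial value $e^{\lambda\epsilon/4}$. By optional stopping and Markov's inequality, with probability at least $1-e^{-2t}$,

$$\|D\Delta_\tau\|\le\epsilon/4+\epsilon/4+2t/\lambda=\epsilon.\tag{14}$$

**Step 5: Conclusion.** For $k\le n/2$, the term $(n-k)\eta I$ gives $A_k\succeq(n/4)I$. Lemma 1, applied to the first $\lceil n/2\rceil$ samples, gives the same bound for all larger $k$ with probability at least $1-e^{-t}$. Together with (9) and (14), this shows that $\tau$ is good with probability at least $1-4e^{-t}=1-\delta$. On that event $\tau=n$, the matrix $A_n$ is invertible, and $\|D\Delta_n\|\le\epsilon$.

Finally, (3) implies (2) after adjusting the constant, because $\kappa\le\gamma^2$, $t\ge1$ and $\epsilon\le1$. ∎

### A.2 PROOF FOR PROPOSITION 1

Here $\gamma^2\le2d^2$. Apply Appendix A.1 and Lemma 1 to the first $n-1$ samples, with $\epsilon=1$ and $\delta=1/4$. With probability at least $1/2$, their error $\Delta$ and Gram matrix $G$ satisfy $\|D\Delta\|\le1$ and $(n/4)I\preceq G\preceq2nI$.

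Independently, the last mask consists entirely of ones with probability $d^{-d}$. Its vector $x$ satisfies $d-1\le\|x\|\le d$. Since $\psi_i=-(1-1/d)^{d-1}\le-1/e$, its prediction error $\rho$ satisfies

$$|\rho|\ge(d-1)/e-1-\sqrt{d+1}\ge d/4.$$

Put $u=G^{-1}x$. Then $\|x\|^2/(2n)\le\langle x,u\rangle\le1$ and $|u_0|\le4\|x\|/n$. The last $d$ coordinates of $u$ therefore have norm at least $(\|x\|/2-4)/n\ge d/(4n)$.

The last sample changes the fitted coefficients by $Du\,\rho/(1+\langle x,u\rangle)$. As $\sigma_i^{-1}\ge\sqrt d$, the slopes move by at least $d^{5/2}/(32n)>3$. Their final error exceeds 1. ∎

### A.3 PROOF FOR THEOREM 2

We use the following theorem of Lugosi & Mendelson (2019). Given $n\ge C\log(4/\delta)$ independent copies of a random vector with finite covariance $\Sigma$, there is an estimator of its mean whose error, with probability at least $1-\delta$, is at most

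$$C\sqrt{\big(\operatorname{tr}\Sigma+\|\Sigma\|\log(4/\delta)\big)/n}.\tag{15}$$

Let $q=p_{\tilde w}$, and recall $|\cdot|_*$ and $\mathcal W$ from Section 3.5.

**Lemma 3 (Importance weights).** *For $y\in\mathcal W$ and $u,a\in\mathbb R^d$,*

$$\big\|\langle u,\nabla p_y\rangle/q\big\|_{L_2(q)}\le C|u|_*,\qquad \big\|u^T(\nabla^2p_y)a/q\big\|_{L_2(q)}\le C|u|_*|a|_*.$$

*Proof.* The polynomial $p_\omega$ is defined for every $\omega\in\mathbb C^d$, and

$$\frac{p_\omega(z)}{q(z)}=\prod_i\Big(1+\frac{(\omega_i-\tilde w_i)(z_i-\tilde w_i)}{\tilde\sigma_i^2}\Big).$$

Independence gives

$$E_q|p_\omega/q|^2=\prod_i\big(1+|\omega_i-\tilde w_i|^2/\tilde\sigma_i^2\big)\le\exp(|\omega-\tilde w|_*^2).$$

Clipping moves at most $h$ coordinates, each by at most $1/h$. Hence $|w-\tilde w|_*^2\le h\cdot h^{-2}\cdot2h=2$.

Normalize $|u|_*=|a|_*=1$. For complex $\alpha,\alpha'$ of modulus 1, the function $p_{y+\alpha u+\alpha'a}/q$ has $L_2(q)$ norm at most $\exp((3+\sqrt2)^2/2)$. The two functions in the lemma are its coefficients of $\alpha$ and $\alpha\alpha'$. Cauchy's coefficient formula gives them the same bound. ∎

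For $z\sim q$, the vector $v(z)\nabla p_w(z)/q(z)$ has mean $\psi(w)$. By Lemma 3, its covariance is at most $C\operatorname{diag}(\tilde\sigma_i^{-2})$. It thus has trace at most $C\Gamma$ and norm at most $Ch$. The theorem follows from (15). ∎

### A.4 PROOF FOR THEOREM 3

Reflecting coordinates, assume $w_i\le1/2$ for all $i$. Write $k(z)=\nabla p_w(z)$ and $\Psi(f)=\sum_zf(z)k(z)$. Condition (4) gives

$$\sum_z\|k(z)\|^2=2\sum_i\prod_{j\ne i}(1-2\sigma_j^2)\le4c_0\epsilon^2/t.$$

We use random games whose values $v(z)\in\{-1,1\}$ are independent with means $f(z)$. For small $c_0$ and any fixed unit vector $u$, the inequalities of Chebyshev and Hoeffding give

$$P(\|\psi-\Psi(f)\|>\epsilon)\le4c_0,\qquad P(|\langle u,\psi-\Psi(f)\rangle|>\epsilon)\le\delta.\tag{16}$$

It suffices to prove the lower bound for each of the four terms separately.

**The term $\gamma^2$ in (a).** Take $f=0$. By the hypothesis and Markov's inequality, with probability at least $1/4$ the matrix $X^TX$ is invertible and $\sum_{i\ge1}\sigma_i^{-2}\|X_i\|^2\le2n\gamma^2$.

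Given such a design, $\beta_n^*$ is a sum of fixed vectors with independent uniform signs. Repeated masks contribute identical vectors with a common sign, which can only increase the second moment. Hence

$$E\|\beta_n^*\|^2\ge\sum_{i\ge1}\sigma_i^{-2}\big((X^TX)^{-1}\big)_{ii}\ge\sum_{i\ge1}\frac{\sigma_i^{-2}}{\|X_i\|^2}\ge\frac{\gamma^2}{2n},$$

where the last step is Cauchy–Schwarz. Such a sum satisfies $E\|\beta_n^*\|^4\le3(E\|\beta_n^*\|^2)^2$. By the Paley–Zygmund inequality, $\|\beta_n^*\|^2\ge\gamma^2/(4n)$ with unconditional probability at least $1/48$.

By accuracy and (16), $\|\beta_n^*\|\le2\epsilon$ with probability at least $1-5c_0>47/48$. The two events intersect, so $n\ge\gamma^2/(16\epsilon^2)$.

**The terms $\kappa t$ and $ht$.** Suppose $|f|\le1/2$ and $\langle u,\Psi(f)\rangle\ge3\epsilon$ for a unit vector $u$. By (16), an accurate estimator distinguishes the games with means $f$ from those with means $-f$, with both error probabilities at most $2\delta$. The Kullback–Leibler divergence between the two transcripts is therefore at least

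$$(1-2\delta)\log\frac1{2\delta}-\log2\ge ct.$$

A first evaluation at $z$ contributes $f(z)\log\frac{1+f(z)}{1-f(z)}\le3f(z)^2$, and repeated evaluations contribute nothing. By the chain rule, the evaluated masks $z^l$ satisfy

$$E\sum_lf(z^l)^2\ge ct.\tag{17}$$

For (a), choose $i$ with $\sigma_i^{-2}=\kappa$ and take $f(z)=3\epsilon z_i$. The left side of (17) is $9n\epsilon^2w_i\le18n\epsilon^2/\kappa$. Thus $n\ge c\kappa t/\epsilon^2$.

For (b), choose a set $S$ of $\lceil h/2\rceil$ features with $w_i<1/(h-1)$. It exists by minimality if $h\ge3$, and trivially if $h=2$. For $i\in S$,

$$P_i:=\prod_{j\in S\setminus\{i\}}(1-w_j)\ge1-\frac{|S|-1}{h-1}\ge\frac12.$$

Take $f(z)=3\epsilon|S|^{-1/2}(1-2\cdot\mathbf 1\{z_S=0\})$ and $u=|S|^{-1/2}\mathbf 1_S$. Then $\langle u,\Psi(f)\rangle=6\epsilon|S|^{-1}\sum_{i\in S}P_i\ge3\epsilon$, and (17) gives $n\ge cht/\epsilon^2$.

**The term $\Gamma$ in (b).** We first show that

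$$W:=\sum_z\|k(z)\|\ge\sqrt\Gamma/7.\tag{18}$$

For $i\in S$, summing $k_i(z)$ over the masks whose only 1 in $S$ is at $i$ gives $P_i$. These sets of masks are disjoint, so $W\ge h/4$.

Let $R=\{i:w_i\ge1/h\}$ and $\Gamma'=\sum_{i\in R}\sigma_i^{-2}$. Then $\Gamma\le\Gamma'+2h^2$, which proves (18) when $\Gamma'\le h^2$.

Otherwise, put $s_i=(z_i-w_i)/\sigma_i^2$ and $Q=\sum_{i\in R}s_i^2$. For $i\in R$ we have $k_i=p_ws_i$ and $|s_i|\le h$. Under $p_w$, therefore, $EQ=\Gamma'$ and $EQ^2\le\Gamma'^2+h^2\Gamma'\le2\Gamma'^2$. Hölder's inequality gives

$$W\ge E\sqrt Q\ge\frac{(EQ)^{3/2}}{(EQ^2)^{1/2}}\ge\sqrt{\Gamma'/2}\ge\sqrt{\Gamma/6}.$$

This proves (18).

We next adapt the integration by parts behind the van Trees inequality (Gill & Levit, 1995). Let $\nu(z)=k(z)/\|k(z)\|$, choosing any unit vector where $k(z)=0$. Draw $\theta\sim N(0,I_d)$, and then draw a game with means

$$f_\theta(z)=\tfrac12\tanh\langle\theta,\nu(z)\rangle.$$

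We may assume that the algorithm never repeats an evaluation. Its random seed and the answers determine its queries and its output $\hat\psi$. With these held fixed, the gradient in $\theta$ of the joint log-density is

$$V=-\theta+\sum_l\frac{v(z^l)\nabla_\theta f_\theta(z^l)}{1+v(z^l)f_\theta(z^l)}.$$

Given $\theta$, the summands are martingale differences of norm at most 1. Hence $E\|V\|^2\le d+n$.

Let $U(a)=a/\sqrt{\epsilon^2+\|a\|^2}$, and let $J$ be its Jacobian at $a=\hat\psi-\Psi(f_\theta)$. We have $\|U\|\le1$ and $J\succeq\epsilon^2(\epsilon^2+\|a\|^2)^{-3/2}I$. Integrate by parts in $\theta$; the Gaussian density removes the boundary terms. This gives

$$\sqrt{d+n}\ge E\langle U(a),V\rangle=\frac12\sum_z\|k(z)\|\,E\Big[\operatorname{sech}^2\langle\theta,\nu(z)\rangle\ \nu(z)^TJ\nu(z)\Big].$$

Every integrand is nonnegative. For each $z$, accuracy and (16) show that $\|a\|\le2\epsilon$ and $|\langle\theta,\nu(z)\rangle|\le2$ hold together with probability at least $1/2$. On that event the integrand is at least $c/\epsilon$. Therefore

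$$d+n\ge cW^2/\epsilon^2\ge c\Gamma/\epsilon^2.$$

Since $d\le\Gamma/4$ and $\epsilon\le c_0$, a sufficiently small $c_0$ gives $n\ge c\Gamma/\epsilon^2$. ∎

### A.5 PROOF FOR THEOREM 4

For $y,y'\in\mathcal W$ and $z\sim q$, the vector

$$v(z)\big(\nabla p_y(z)-\nabla p_{y'}(z)\big)/q(z)$$

has mean $\psi(y)-\psi(y')$. Integrate the second bound of Lemma 3 along the segment from $y'$ to $y$. It follows that the second moment of this vector in any unit direction is at most $Ch|y-y'|_*^2$. In particular,

$$\|\psi(y)-\psi(y')\|\le C\sqrt h\,|y-y'|_*.\tag{19}$$

We use a standard chaining construction. Let $\mathcal N_0=\{w\}$. For $j\ge1$, let $\mathcal N_j\subset\mathcal W$ be a $2^{-j}$-net in $|\cdot|_*$ with at most $(1+2^{j+1})^d$ points. Give each point of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ at distance at most $2^{1-j}$. Stop at the first level $j_0$ for which distance $2^{-j_0}$ makes the right side of (19) at most $\epsilon/2$.

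Draw $n\ge K\epsilon^{-2}h(d+t)$ masks once. From these same masks, use (15) to estimate $\psi(w)$ and the difference in $\psi$ between every net point and its parent. Allow failure probability $\delta_j=\delta2^{-j-1}/|\mathcal N_j|$ for each estimate at level $j$. Then $\log(4/\delta_j)\le C(j+1)(d+t)$. The sample-size condition of (15) holds for large $K$, because $j_0+1\le Ch/\epsilon^2$.

By a union bound, with probability at least $1-\delta$, every estimate at every level $j\le j_0$ has error at most

$$C2^{-j}\sqrt{(j+1)h(d+t)/n}.$$

For large $K$, these bounds sum to at most $\epsilon/2$. Given $y\in\mathcal W$, choose a nearest point of $\mathcal N_{j_0}$, and define $\hat\psi(y)$ by adding the estimates along its chain of parents, including the estimate of $\psi(w)$. By (19), the total error is at most $\epsilon$. ∎
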